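\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Fit}{\mathsf{Fit}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\CPX}{\operatorname{CPX}}
\allowdisplaybreaks

\title{Nearly Minimax Optimal Randomized Exploration in\\ Cooperative Multi-Agent Reinforcement Learning}
\author{Claude}
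\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $M$ agents that learn a common linear Markov decision process (MDP) of dimension $d$ and horizon $H$ for $K$ episodes each, communicating through a server. For this problem Hsu, Wang, Pajic and Xu (2024) obtained regret $\tO(d^{3/2}H^2\sqrt{MK})$ and communication complexity $\tO(dHM^2)$, using perturbed-history exploration (PHE) or Langevin Monte Carlo (LMC). We place the same two samplers in a new, layered framework. The resulting polynomial-time algorithms, LayerTS-PHE and LayerTS-LMC, have regret
\[
\tO\big(\sqrt{\kappa dH^3MK}+\kappa d^2H^3+dH^2M\big)
\]
and communication complexity $\tO(dHM)$. Here $\kappa=\min\{d,\log_2|\cA|\}$ for any fixed sequence of initial states, where $\cA$ is the action set, and $\kappa=d$ if the initial states are chosen adaptively. Up to logarithmic factors, the leading term is minimax optimal for fixed sequences, and so is the dependence of the communication on $d$ and $M$. The bound also improves the single-agent state of the art, $\tO(d\sqrt{H^3K}+d^5H^4)$. It always lowers the additive term to $d^3H^3$ or less, and with polynomially many actions and a fixed sequence it lowers the leading term to $\sqrt{dH^3K}$, on an arbitrary state space.
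\end{abstract}

\section{Introduction}

Agents that face copies of one environment can learn faster by pooling their observations. Ideally, $M$ agents playing $K$ episodes each would have the regret of an optimal single learner playing $MK$ episodes, and would seldom communicate. Linear MDPs \cite{jin} are the standard model in which to study this question when the state space is large.

The first cooperative algorithms for linear MDPs used upper confidence bounds \cite{dubey,min}. Hsu, Wang, Pajic and Xu \cite{hsu} showed that randomized exploration can be used instead. Their algorithms, CoopTS-PHE and CoopTS-LMC, have regret $\tO(d^{3/2}H^2\sqrt{MK})$ and communication complexity $\tO(dHM^2)$. To our knowledge this is still the best cooperative regret bound; the recent Fed-LSVI \cite{liang} matches it without sharing trajectories. More is known for one agent. There the rate $\tO(d\sqrt{H^3K})$ is attainable \cite{agarwal,he}, and the smallest accompanying additive term that we know of is $d^5H^4$ \cite{zhao}.

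The rate $d\sqrt{H^3K}$ matches a lower bound \cite{zgs}, but the hard instances have exponentially many actions. In linear bandits a small action set saves a factor $\sqrt d$ \cite{auer,chu}. The bandit argument does not transfer directly, for two reasons. Value iteration needs its confidence intervals at all states, and not only at the current one. Moreover, the transition noise determines which features are observed later, so the regression design depends on the noise. We overcome both obstacles.

\textbf{Our contributions} are listed below, and Table~\ref{tab} compares them with earlier bounds.
\begin{itemize}
\item We give a framework in which each episode is assigned at random to one of $O(\log MK)$ layers. A layer collects regression data for the later layers and never reads these data itself. It explores through an order statistic of PHE or LMC samples.
\item We prove the regret bound $\tO(\sqrt{\kappa dH^3MK}+\kappa d^2H^3+dH^2M)$. The leading term improves on \cite{hsu} by a factor $\sqrt{dH}$ in general. The factor is $d\sqrt H$ when $|\cA|$ is polynomial and the initial states are fixed in advance. We know of no earlier regret bound of order $\sqrt d$ for general linear MDPs, even for one agent.
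\item We reduce the communication complexity to $\tO(dHM)$.
\item We show by standard arguments that the leading term is optimal for fixed sequences of initial states, that an additive term linear in $M$ is unavoidable, and that regret sublinear in $M$ requires $\Omega(dM)$ messages.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Worst-case bounds for episodic linear MDPs, without logarithmic factors. Asyn-LSVI is asynchronous and is listed with $MK$ episodes in total. For Fed-LSVI we multiply its number of synchronizations by $HM$. The last row assumes oblivious initial states and $|\cA|\le\mathrm{poly}(d,H,M,K)$.}
\label{tab}
\begin{tabular}{llccc}
\toprule
Setting & Algorithm & Regret & Randomized & Communication\\
\midrule
single-agent & LSVI-UCB \cite{jin} & $d^{3/2}H^2\sqrt K$ & no & --\\
& LSVI-PHE, LMC-LSVI \cite{ishfaq21,ishfaq24} & $d^{3/2}H^2\sqrt K$ & yes & --\\
& LSVI-ASE \cite{ishfaq24b} & $dH^2\sqrt K$ & yes & --\\
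& LSVI-UCB++ \cite{he} & $d\sqrt{H^3K}+d^7H^8$ & no & --\\
& VA-LSVI-UCB++ \cite{zhao} & $d\sqrt{H^3K}+d^5H^4$ & no & --\\
\midrule
multi-agent & Coop-LSVI \cite{dubey} & $d^{3/2}H^2\sqrt{MK}$ & no & $dHM^3$\\
& Asyn-LSVI \cite{min} & $d^{3/2}H^2\sqrt{MK}$ & no & $dHM^2$\\
& CoopTS-PHE/LMC \cite{hsu} & $d^{3/2}H^2\sqrt{MK}$ & yes & $dHM^2$\\
& Fed-LSVI \cite{liang} & $d^{3/2}H^2\sqrt{MK}$ & no & $dHM(M+H)$\\
& \textbf{LayerTS-PHE/LMC} & $d\sqrt{H^3MK}+d^3H^3+dH^2M$ & yes & $dHM$\\
& \quad with few actions & $\sqrt{dH^3MK}+d^2H^3+dH^2M$ & yes & $dHM$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminary}

We use the homogeneous parallel MDP model of \cite{dubey,hsu}. Each of $M$ agents controls an independent copy of $\operatorname{MDP}(\cS,\cA,H,\PP,r)$. The state space $\cS$ is measurable, and the action set $\cA$ is finite with $|\cA|\ge2$. The kernels $\PP_h$ and the deterministic rewards $r_h:\cS\times\cA\to[0,1]$ are unknown. We write $z=(s,a)$, and denote by $\PP_hg(z)$ and $\VV_hg(z)$ the mean and variance of $g$ under $\PP_h(\cdot|z)$. The value of a policy $\pi$ is $V_h^\pi$. The optimal values satisfy $Q_h^*=r_h+\PP_hV_{h+1}^*$, $V_h^*=\max_aQ_h^*(\cdot,a)$ and $V_{H+1}^*=0$.

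In episode $k\in[K]$ the agents act simultaneously. We call $t=(k,m)$, the $k$th episode of agent $m$, a \emph{run}, and write $k(t)=k$. There are $T=MK$ runs. In run $t$ the agent receives $s_{t,1}$, follows a deterministic Markov policy $\pi_t$, and observes the pairs $z_{t,h}=(s_{t,h},a_{t,h})$, their rewards, and $s_{t,H+1}$. The group regret is
\[
\Reg(K)=\sum_t\big[V_1^*(s_{t,1})-V_1^{\pi_t}(s_{t,1})\big].
\]
The initial states are \emph{oblivious} if they form an arbitrary sequence fixed in advance and unknown to the agents. By conditioning, this includes independent draws from any distribution. They are \emph{adaptive} if those of episode $k$ may depend on everything that happened earlier. We set
\begin{equation}\label{eq:kappa}
\kappa=\min\{d,\log_2|\cA|\}\ \text{ in the oblivious case},\qquad \kappa=d\ \text{ in the adaptive case},
\end{equation}
where $d$ is the dimension of a known feature map $\phi:\cS\times\cA\to\RR^d$.

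The communication complexity $\CPX$ is the number of messages between the server and the agents. A broadcast counts as $M$ messages. As in \cite{hsu}, our upper bound counts data for different steps $h$ as different messages.

\section{Algorithm Design}

We describe the framework first and the two samplers second. Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$. The parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
\iota=\log\frac{4dHT}{\delta},\qquad L=\lceil\log_2 2T\rceil,\qquad p_\ell=\frac{2^{\ell-1}}{2^L-1},\qquad \tau=1+\frac1L,\qquad \epsilon=\frac1{2L+1},\\
B=6H,\qquad B_h^\ell=2\tau^{L-\ell}(H-h+1),\qquad c=128L,\qquad c_\ell=c\,\tau^{3(L-\ell)},\\
\rho=\frac1{2HT},\qquad\lambda=\frac1{64dB^2},\qquad\alpha=C_0\kappa\iota,\qquad N=\lceil L^2\alpha\rceil,\qquad\beta=C_0dLN\iota.
\end{gathered}
\end{equation}
For $0\le\ell\le L$ we have $B_h^\ell\le B$ and $c\le c_\ell\le21c$. Also $p_1\le1/T$, $\alpha\le\beta$ and $1+\epsilon=\tau(1-\epsilon)$.

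\subsection{Unified Algorithm Framework}

\paragraph{Index notation}
A \emph{dataset} $U$ is a list of records $(z_i,r_i,s_i',\sigma_i)$, each a transition together with a noise scale $\sigma_i\ge1$. With $\phi_i=\phi(z_i)$, its covariance matrix and \emph{width} are
\[
\Lambda(U)=\lambda I+\sum_{i\in U}\sigma_i^{-2}\phi_i\phi_i^\top,\qquad x_U(z)=\|\phi(z)\|_{\Lambda(U)^{-1}}.
\]
Every run has a \emph{layer} $\ell\in[L]$ and a \emph{type}, which is either \emph{design} or \emph{estimation}. For each pair $(\ell,h)$ the agents share three datasets. They contain step-$h$ transitions of layer-$\ell$ runs, up to the last synchronization of that pair:
\begin{itemize}
\item $U_h^\ell$ holds the design runs, with the scales $\sigma$ of \eqref{eq:sigma};
\item $\bar U_h^\ell$ holds the same transitions, with the coarse scales $\bar\sigma$ of \eqref{eq:sigma};
\item $W_h^\ell$ holds the estimation runs, with the scales $\sigma$.
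\end{itemize}
We abbreviate $x_h^\ell=x_{U_h^\ell}$ and $\bar x_h^\ell=x_{\bar U_h^\ell}$. An extra subscript $t$ denotes the version of an object used in run $t$.

\paragraph{Value functions}
Given targets $y=(y_i)_{i\in U}$, the randomized routine $\Fit(U,y)$ of Section~\ref{sec:fit} returns a function of $z$. This function is roughly the ridge regression prediction plus $x_U(z)$. Every call uses fresh noise. For $\ell\in[L]$ and a target $y=y(r,s')$, define the backup and the bonus
\[
\mathsf T_h^\ell[y]=\min\Big\{\Fit(\bar U_h^\ell,y),\ \min_{1\le j<\ell}\Fit(W_h^j,y)\Big\},\qquad
b_h^\ell=\rho+\min_{1\le j\le\ell}\Fit(U_h^j,0).
\]
Let $V_{H+1}^\ell=0$, and for $h=H,\dots,1$ let
\begin{equation}\label{eq:Q}
\begin{gathered}
Q_h^\ell=\min\big\{\mathsf T_h^\ell[r+V_{h+1}^\ell(s')]+c_\ell b_h^\ell,\ B_h^\ell\big\}^+,\qquad V_h^\ell=\max_aQ_h^\ell(\cdot,a),\\
S_h^\ell=\min\big\{\mathsf T_h^\ell[V_{h+1}^\ell(s')^2/(2B)],\ B\big\}.
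\end{gathered}
\end{equation}
We also set $Q_h^0=V_h^0=B_h^0$. The noise scales are built from the functions
\[
G_h^\ell=L\,(Q_h^{\ell-1}-Q_h^\ell),\qquad v_h^\ell=H+2B(S_h^\ell+G_h^\ell)-(Q_h^\ell-r_h)^2,
\]
which will bound $Q_h^\ell-Q_h^*$ and $\VV_hV_{h+1}^*$, respectively. Omitting the indices $(\ell,h)$, the scales and the \emph{leverage} $\omega$ are
\begin{equation}\label{eq:sigma}
\sigma^2=\max\big\{1,\ \alpha v+\beta BG,\ \beta x\max\{B,x\}\big\},\qquad
\bar\sigma^2=\beta\max\{B,\bar x\}^2,\qquad
\omega=\frac{x^2}{\sigma^2}+\frac{\bar x^2}{\bar\sigma^2}.
\end{equation}
An agent evaluates these only at pairs it has played, where it knows $r_h$. A stored scale is never changed. Note that $\omega\le2/\beta\le1$.

\begin{algorithm}[ht]
\caption{Layered Framework for Randomized Exploration in Parallel MDPs}\label{alg}
\begin{algorithmic}[1]
\STATE Start with empty datasets and buffers, and with all counters at zero.
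\FOR{episode $k=1,\dots,K$}
\FOR{each agent $m$ in parallel, with $t=(k,m)$}
\STATE Receive $s_{t,1}$. Compute \eqref{eq:Q} for all layers from the shared datasets.
\STATE Draw a layer $\ell_t\sim p$ and, independently, a uniformly random type.
\FOR{step $h=1,\dots,H$}
\STATE Play $a_{t,h}=\arg\max_aQ_{t,h}^{\ell_t}(s_{t,h},a)$, breaking ties in a fixed order.
\STATE Put the transition, the type, $\sigma_{t,h}^{\ell_t}(z_{t,h})$ and $\bar\sigma_{t,h}^{\ell_t}(z_{t,h})$ in the local buffer for $(\ell_t,h)$.
\STATE In a design run, add $\omega_{t,h}^{\ell_t}(z_{t,h})$ to the local counter for $(\ell_t,h)$.
\STATE If this counter is at least $1/M$, report its value to the server and reset it to zero.
\ENDFOR
\ENDFOR
\FOR{each $(\ell,h)$ whose reports since its last synchronization total at least $1$}
\STATE The server requests and receives the $M$ buffers for $(\ell,h)$, and broadcasts them.
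\STATE Each agent adds them to $U_h^\ell,\bar U_h^\ell,W_h^\ell$, and clears its buffer and counter for $(\ell,h)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithm interpretation}
Layer $\ell$ reads the estimation data of earlier layers, but never its own. Its policies and synchronization times therefore do not depend on the noise in $W^\ell$. Its design runs serve as a proxy that shows how much $W^\ell$ has learned. They also supply the coarse fit on $\bar U^\ell$, which guides the layer through regions that no earlier layer has reached.

Because $c_\ell$ is large, each layer explores more than it needs for itself. As a result, the next layer inherits only a small fraction of its error. The multipliers $c_\ell$ and the caps $B_h^\ell$ decrease slowly in $\ell$. This keeps the $Q$ functions ordered, and makes the gap between consecutive layers a bound on the distance to $Q^*$.

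\subsection{Randomized Exploration Strategies}\label{sec:fit}

For a dataset $U$ and targets $y$, consider the loss
\[
\mathcal L(w)=\frac12\sum_{i\in U}\sigma_i^{-2}(y_i-\phi_i^\top w)^2+\frac\lambda2\|w\|^2,
\]
and let $\widehat w$ be its minimizer. The routine $\Fit(U,y)$ draws $N$ independent vectors $\widetilde w^1,\dots,\widetilde w^N$ from one of the samplers below. With $\Phi$ the standard normal distribution function, it returns
\[
z\ \longmapsto\ \text{the $\lceil\Phi(1)N\rceil$-th smallest of }\ \phi(z)^\top\widetilde w^1,\dots,\phi(z)^\top\widetilde w^N.
\]
The algorithms of \cite{ishfaq21,hsu} take the largest sample. We take an interior order statistic because it concentrates on both sides.

\paragraph{Perturbed-History Exploration}
Following \cite{kveton,ishfaq21}, draw independent $g_i\sim\mathcal N(0,1)$ and $g_0\sim\mathcal N(0,I)$, and output
\[
\widetilde w=\arg\min_w\ \sum_{i\in U}\sigma_i^{-2}(y_i+\sigma_ig_i-\phi_i^\top w)^2+\lambda\|w-\lambda^{-1/2}g_0\|^2.
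\]
Algorithm~\ref{alg} with this sampler is LayerTS-PHE.

\paragraph{Langevin Monte Carlo Exploration}
Following \cite{xu,ishfaq24}, start at $w_0=0$ and iterate
\[
w_j=w_{j-1}-\eta\nabla\mathcal L(w_{j-1})+\sqrt{2\eta}\,g_j,\qquad j=1,\dots,J,
\]
with independent $g_j\sim\mathcal N(0,I)$. Output $\widetilde w=w_J$. Algorithm~\ref{alg} with this sampler is LayerTS-LMC.

\section{Theoretical Analysis}

\subsection{Homogeneous Parallel Linear MDPs}

\begin{definition}[Linear MDP \cite{jin}]\label{def:lin}
The MDP is linear if for each $h$ there are a vector $\theta_h\in\RR^d$ and an $\RR^d$-valued signed measure $\mu_h$ such that $r_h(z)=\phi(z)^\top\theta_h$ and $\PP_h(\cdot|z)=\phi(z)^\top\mu_h(\cdot)$. We use the usual normalization: $\|\phi(z)\|\le1$, $\|\theta_h\|\le\sqrt d$, and $\|\int g\,d\mu_h\|\le\sqrt d\,\sup|g|$ for all bounded measurable $g$.
\end{definition}

We begin with the guarantee for the perturbed-history sampler.

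\begin{theorem}\label{thm:phe}
Under Definition~\ref{def:lin}, with $\kappa$ as in \eqref{eq:kappa} and the parameters \eqref{eq:par}, LayerTS-PHE satisfies
\begin{equation}\label{eq:main}
\Reg(K)=O\Big(\iota^{5/2}\sqrt{\kappa dH^3MK}+\iota^{10}\kappa d^2H^3+\iota^2dH^2M\Big)
\end{equation}
with probability at least $1-\delta$.
\end{theorem}

\begin{remark}
The regret never exceeds $HMK$, and $\min\{HMK,\kappa d^2H^3\}\le d^{3/2}H^2\sqrt{MK}$. Also $dH^2M\le d^{3/2}H^2\sqrt{MK}$ when $M\le dK$. So, up to logarithmic factors, Theorem~\ref{thm:phe} is at least as strong as the bound of \cite{hsu} for every $K\ge M/d$, and not only for large $K$. For $M=1$ it gives $\tO(\sqrt{\kappa dH^3K}+\kappa d^2H^3)$, compared with the worst-case bound $\tO(d\sqrt{H^3K}+d^5H^4)$ of \cite{zhao}.
\end{remark}

The Langevin sampler achieves the same rate.

\begin{theorem}\label{thm:lmc}
In the setting of Theorem~\ref{thm:phe}, run LayerTS-LMC with
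\[
\eta=\frac{\epsilon}{4\lambda_{\max}(\Lambda(U))},\qquad J=\bigg\lceil\frac{\log(8B\sqrt T/\epsilon)}{\eta\,\lambda_{\min}(\Lambda(U))}\bigg\rceil
\]
in each call $\Fit(U,y)$. Then \eqref{eq:main} holds with probability at least $1-\delta$.
\end{theorem}

\begin{remark}
Both algorithms run in time polynomial in $d,H,T,|\cA|$ and $\log(1/\delta)$.

Two points in the proof account for the gain over single-agent results. First, all next-state distributions at a given step are dominated by one measure of mass at most $2d$. Confidence intervals may therefore fail on a set of states that is small for this measure. Together with the independence provided by the layers, this lets a union bound over $\cA$ replace a union bound over directions in $\RR^d$ (Lemma~\ref{lem:exc}). Second, the ordering of the layers (Lemma~\ref{lem:opt}) replaces both the running minimum over past $Q$ functions and the pessimistic estimate used in \cite{he,zhao}. A value function then has $\tO(\kappa d)$ parameters instead of $\tO(d^3H)$, which shrinks the additive term.
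\end{remark}

The communication bound holds deterministically.

\begin{lemma}\label{lem:cpx}
Algorithm~\ref{alg} synchronizes each pair $(\ell,h)$ at most $J_0=2d\log_2(1+64B^2T)$ times, and
\[
\CPX\le5MLH(J_0+1)=O\big(dHM\log^2(2HMK)\big).
\]
\end{lemma}

\begin{remark}
In \cite{dubey,hsu} one agent can force all the others to synchronize. Here an agent only reports its progress, and the server waits until the group as a whole has made enough. This is the distributed counting technique of \cite{cmy}, applied to leverage. As in Algorithm~1 of \cite{hsu}, a synchronization transmits raw transitions, so Lemma~\ref{lem:cpx} bounds the number of messages and not the number of bits.
\end{remark}

\subsection{Lower Bounds}

\begin{proposition}\label{prop:lb}
Let $d\ge5$, $H\ge3$ and $K\ge d$. For every cooperative algorithm, each of the following holds on some linear MDP with oblivious initial states.
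\begin{enumerate}
\item[(i)] If $|\cA|\ge8$ and $K$ is large enough in terms of $d$ and $H$, then $\EE\Reg(K)=\Omega(\sqrt{\kappa dH^3MK})$, where $\kappa=\min\{d,\log_2|\cA|\}$.
\item[(ii)] $\EE\Reg(K)=\Omega(dHM)$.
\item[(iii)] If $\EE\CPX\le dM/40$ on every instance, then $\EE\Reg(K)=\Omega(HM\sqrt{dK})$.
\end{enumerate}
\end{proposition}

\begin{remark}
Part (i) is a direct-sum consequence of \cite{zgs}, and matches the leading term of \eqref{eq:main} in the oblivious case. Part (iii) is a synchronous analogue of the lower bound of \cite{min}. It shows that regret $\tO(\sqrt{\kappa dH^3MK})$ requires $\Omega(dM)$ messages once $M$ exceeds $\kappa H$ by a sufficient logarithmic factor. Thus Lemma~\ref{lem:cpx} in this regime, and the last term of \eqref{eq:main}, are within a factor $\tO(H)$ of optimal.
\end{remark}

\section{Conclusion}

Randomized exploration attains the minimax leading term in parallel linear MDPs with oblivious initial states, up to logarithmic factors, using a number of messages nearly linear in the number of agents. With few actions this term scales as $\sqrt d$. Several questions remain open. We do not know whether the $\sqrt d$ rate is possible with adaptive initial states, whether the term $\kappa d^2H^3$ can be removed, or whether the two gaps of order $H$ above can be closed. We have not treated the misspecified and heterogeneous models of \cite{hsu}. Our results are theoretical, and we have not tried to optimize the constants or the logarithmic factors.

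\appendix

\section{Related Work}

\paragraph{Cooperative Multi-Agent Reinforcement Learning}
Parallel linear MDPs were studied with synchronous communication in \cite{dubey} and with asynchronous communication in \cite{min}. The closest work to ours is \cite{hsu}, from which we take the problem and the idea of one framework that accepts either sampler. Fed-LSVI \cite{liang} sends only sufficient statistics, a property that our algorithms do not have. For distributed linear bandits with stochastic contexts, the optimal communication cost is determined in \cite{amani}.

\paragraph{Randomized Exploration}
PHE is due to \cite{kveton}, and its multi-sample version for MDPs to \cite{ishfaq21}. LMC exploration was developed in \cite{xu,ishfaq24,ishfaq24b}. Posterior quantiles were used as optimistic indices in \cite{kaufmann,tiapkin}, and $\Fit$ is an empirical version of that idea. In linear bandits, other modifications of Thompson sampling are known to recover the rate of confidence-bound methods \cite{vaswani,kitamura}.

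\paragraph{Optimal Rates under Linear Function Approximation}
We use variance-weighted regression \cite{zgs}, weights that also depend on the width \cite{zg,he}, and the splitting of a value estimate into $V^*$ and a small remainder \cite{azar,hu,he}. Zhao et al.\ \cite{zhao} also apply this splitting to squared values, inside an induction over episodes and steps; the proof of Lemma~\ref{lem:opt} shares both features. Over-optimistic value functions appear in \cite{hu,agarwal}. Splitting data into layers to obtain independence goes back to SupLinRel and SupLinUCB \cite{auer,chu}. That low-rank transitions have a common dominating measure is a known consequence of barycentric spanners \cite{ak}, used for coverage in offline learning \cite{xie}. We believe that the random layers with two types of runs, their ordering, and the use of domination to obtain the $\sqrt d$ rate are new.

\section{Properties of the Randomized Exploration Strategies}

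In every call to $\Fit$ we have $|U|\le T$ and $|y_i|\le2B$. In this section $\Lambda=\Lambda(U)$, and probabilities are conditional on the input of the call. Since $\mathcal L(0)-\mathcal L(\widehat w)=\frac12\|\widehat w\|_\Lambda^2$,
\begin{equation}\label{eq:what}
\|\widehat w\|_\Lambda\le\sqrt{2\mathcal L(0)}\le2B\sqrt T.
\end{equation}

\begin{proposition}\label{prop:gauss}
Each sampler outputs $\widetilde w\sim\mathcal N(\bar w,\Gamma)$, where
\[
\|\bar w-\widehat w\|_\Lambda\le\epsilon/4,\qquad(1-\epsilon/4)\Lambda^{-1}\preceq\Gamma\preceq(1+\epsilon/4)\Lambda^{-1}.
\]
\end{proposition}

\begin{proof}
For PHE, $\widetilde w=\widehat w+\Lambda^{-1}(\sum_i\sigma_i^{-1}g_i\phi_i+\sqrt\lambda g_0)\sim\mathcal N(\widehat w,\Lambda^{-1})$.

For LMC, let $A=I-\eta\Lambda$. Since $\nabla\mathcal L(w)=\Lambda(w-\widehat w)$, unrolling the iteration gives $\bar w=\widehat w-A^J\widehat w$ and
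\[
\Gamma=2\eta\sum_{j=0}^{J-1}A^{2j}=(I-A^{2J})(I-\eta\Lambda/2)^{-1}\Lambda^{-1}.
\]
These matrices commute. The choice of $\eta$ and $J$ gives $\|\eta\Lambda/2\|\le\epsilon/8$ and $\|A^J\|\le\epsilon/(8B\sqrt T)$. Together with \eqref{eq:what}, this proves both claims.
\end{proof}

This proposition is the only property of the samplers that we use. Call the output of $\Fit(U,y)$ \emph{accurate at $z$} if
\[
(1-\epsilon)x_U(z)\le\Fit(U,y)(z)-\phi(z)^\top\widehat w\le(1+\epsilon)x_U(z).
\]

\begin{proposition}\label{prop:fit}
For fixed $z$, the output is accurate at $z$ with probability at least $1-2\exp(-N\epsilon^2/200)$. It is accurate at all $z$ simultaneously with probability at least $1-8(N+1)^{d+1}\exp(-N\epsilon^2/12800)$.
\end{proposition}

\begin{proof}
Let $\phi=\phi(z)$, which is nonzero because $\phi^\top\mu_h(\cS)=1$. Let $F_N$ be the empirical distribution function of the standard normal variables $\phi^\top(\widetilde w^n-\bar w)/\|\phi\|_\Gamma$, $n\in[N]$. Suppose that $|F_N-\Phi|\le\epsilon/20$ at the two points $1\pm\epsilon/4$. The normal density exceeds $1/5$ between them, so $F_N(1-\epsilon/4)<\Phi(1)<F_N(1+\epsilon/4)$. The chosen order statistic of these variables thus lies in $[1-\epsilon/4,1+\epsilon/4]$. By Proposition~\ref{prop:gauss},
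\[
\frac{\Fit(U,y)(z)-\phi^\top\widehat w}{x_U(z)}\in\Big[(1-\tfrac\epsilon4)^2-\tfrac\epsilon4,\ (1+\tfrac\epsilon4)^2+\tfrac\epsilon4\Big]\subset[1-\epsilon,1+\epsilon].
\]
The first claim follows from Hoeffding's inequality. The second follows from Lemma~\ref{lem:vc}, because each value of $F_N$ is the empirical measure of a closed halfspace.
\end{proof}

\section{Analysis of the Communication Complexity of Algorithm~\ref{alg}}\label{app:cpx}

\begin{proof}[Proof of Lemma~\ref{lem:cpx}]
Fix $(\ell,h)$. Its synchronizations cut the episodes into \emph{epochs}, during each of which its three datasets are constant. When an epoch ends in a synchronization, the design runs in it have total leverage at least $1$. Since $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$, the product $\det\Lambda(U_h^\ell)\det\Lambda(\bar U_h^\ell)$ is then multiplied by at least
\[
\Big(1+\sum x^2/\sigma^2\Big)\Big(1+\sum\bar x^2/\bar\sigma^2\Big)\ge2,
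\]
where the sums run over these runs. Each determinant starts at $\lambda^d$ and never exceeds $(\lambda+T/d)^d=\lambda^d(1+64B^2T)^d$. So there are at most $J_0$ synchronizations and $J_0+1$ epochs.

Each report has value at least $1/M$. An epoch therefore contains fewer than $M$ reports before its last episode, and at most $M$ in that episode. A synchronization takes $M$ requests, $M$ uploads and $M$ downloads. Summing $5M$ over all epochs and all $LH$ pairs gives the bound.
\end{proof}

\section{Proof of the Regret Bound for LayerTS-PHE and LayerTS-LMC}\label{app:reg}

\subsection{Supporting Lemmas}

Let $\delta'=\delta/8$, $f_1(y)=y$ and $f_2(y)=y^2/(2B)$. Both functions are $1$-Lipschitz maps of $[0,B]$ into itself.

\begin{definition}[Model prediction error]
For $0\le\ell\le L$ let $\Delta_{t,h}^\ell=Q_{t,h}^\ell-r_h-\PP_hV_{t,h+1}^\ell$, and note that $|\Delta_{t,h}^\ell|\le B$. Let $u_{t,h}^0=\infty$, and for $\ell\ge1$ let
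\[
u_{t,h}^\ell=\rho+\min_{1\le j\le\ell}x_{t,h}^j,\qquad\psi_{t,h}^\ell=\min\{B,\ 2\bar x_{t,h}^\ell,\ 4u_{t,h}^{\ell-1}\}.
\]
The function $u_{t,h}^\ell$ is nonincreasing in $\ell$ and in $k(t)$.
\end{definition}

\begin{definition}[Balanced sums]
For a step-$h$ dataset $U$, a vector $w$, and a function $g:\cS\to[-B,B]$, let
\[
Z(U,w,g)=\sum_{i\in U}\frac{w^\top\phi_i}{\sigma_i^2}\big(g(s_i')-\PP_hg(z_i)\big).
\]
The triple $(U,w,g)$ is \emph{$\gamma$-balanced} if
\begin{equation}\label{eq:bal}
\frac{|w^\top\phi_i|}{\sigma_i^2}\le\frac2{\gamma B}\ \text{ for all }i\in U,\qquad\text{and}\qquad\sum_{i\in U}\frac{(w^\top\phi_i)^2}{\sigma_i^4}\,\VV_hg(z_i)\le\frac1\gamma.
\end{equation}
It is \emph{$\gamma$-deviant} if it is $\gamma$-balanced and $|Z(U,w,g)|>1/8$. We also write $w_U(z)=\Lambda(U)^{-1}\phi(z)/x_U(z)$. This vector has $\Lambda(U)$-norm $1$, and so Euclidean norm at most $\lambda^{-1/2}$.
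\end{definition}

\begin{definition}[Exceptional states]\label{def:exc}
A state $s$ belongs to $\cX_{t,h}$ if, for some $z=(s,a)$, one of the following occurs:
\begin{enumerate}
\item[(1)] one of the calls to $\Fit$ made for step $h$ in run $t$ is not accurate at $z$;
\item[(2)] $(W,w_W(z),f(V_{h+1}^*))$ is $\alpha$-deviant for some $W=W_{t,h}^j$, $j\in[L]$, and some $f\in\{f_1,f_2\}$.
\end{enumerate}
There are at most $3L^2$ calls in (1). We set $\cX_{t,H+1}=\emptyset$.
\end{definition}

\begin{lemma}[Covariance comparison]\label{lem:cov}
With probability at least $1-\delta'$, $\Lambda(W_{t,h}^\ell)\succeq\frac14\Lambda(U_{t,h}^\ell)$ for all $t,h,\ell$.
\end{lemma}

\begin{lemma}[Uniform concentration]\label{lem:unif}
Let $t$, $h$ and $j,\ell\in[L]$ range over all their values, and let $U\in\{\bar U_{t,h}^j,W_{t,h}^j\}$, $\|w\|\le\lambda^{-1/2}$ and $f\in\{f_1,f_2\}$.
\begin{enumerate}
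\item[(i)] With probability at least $1-2\delta'$, no triple $(U,w,g)$ with $g=f(V_{t,h+1}^\ell)$ or $g=f(V_{t,h+1}^\ell)-f(V_{h+1}^*)$ is $\beta$-deviant.
\item[(ii)] If $\kappa=d$, then with probability at least $1-\delta'$ no triple $(U,w,f(V_{h+1}^*))$ is $\alpha$-deviant.
\end{enumerate}
\end{lemma}

\begin{lemma}[Exceptional states are rare]\label{lem:exc}
With probability at least $1-3\delta'$, for all $t$ and $h$,
\[
s_{t,h}\notin\cX_{t,h}\qquad\text{and}\qquad\sup_z\PP_h(\cX_{t,h+1}|z)\le\frac{\rho}{2B}.
\]
\end{lemma}

Let $\mathcal E$ be the intersection of the events in Lemmas~\ref{lem:cov}, \ref{lem:unif}(i) and \ref{lem:exc}. It has probability at least $1-6\delta'$. The next two lemmas hold deterministically on $\mathcal E$.

\begin{lemma}[Error bound, optimism and ordering]\label{lem:opt}
On $\mathcal E$, the following hold for all $t$, $h$ and $\ell\in[L]$, at every $z=(s,a)$ with $s\notin\cX_{t,h}$. Omitted subscripts are $t,h$.
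\begin{enumerate}
\item[(a)] $0\le S^\ell-\PP_hf_2(V_{t,h+1}^\ell)\le\psi^\ell$ and $\Delta^\ell\le\psi^\ell+(1+\epsilon)c_\ell u^\ell$. Moreover, either $Q^\ell=B_h^\ell$ or $\Delta^\ell\ge(1-\epsilon)c_\ell u^\ell$.
\item[(b)] $\Delta^\ell\ge\min\{1,cu^\ell/2\}\ge2\rho$ and $Q^\ell\ge Q_h^*$. This also holds for $\ell=0$.
\item[(c)] Let $0\le j<\ell$, and let $i=t$ or $k(i)<k(t)$. If also $s\notin\cX_{i,h}$, then $\tau(Q_{t,h}^\ell-Q_h^*)\le Q_{i,h}^j-Q_h^*$.
\item[(d)] $0\le Q^\ell-Q_h^*\le G^\ell$ and $v^\ell\ge\VV_hV_{h+1}^*+H/2$.
\end{enumerate}
\end{lemma}

Let $\pi_t^\ell$ be the greedy policy of $Q_t^\ell$. Let $\EE_t^\ell$ denote expectation over a fresh trajectory $(z_h)_h$ of $\pi_t^\ell$ from $s_{t,1}$, with all functions of run $t$ held fixed. Define $D_t^0=B$ and, for $\ell\in[L]$,
\[
D_t^\ell=V_{t,1}^\ell(s_{t,1})-V_1^{\pi_t^\ell}(s_{t,1}),\qquad\Omega_t^\ell=\sum_{h=1}^H\EE_t^\ell\,\omega_{t,h}^\ell(z_h).
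\]
On $\mathcal E$, Lemma~\ref{lem:opt}(b) gives
\begin{equation}\label{eq:D}
0\le(V_1^*-V_1^{\pi_t^\ell})(s_{t,1})\le D_t^\ell\le B.
\end{equation}

\begin{lemma}[Contraction across layers]\label{lem:con}
There is an absolute constant $C$ such that on $\mathcal E$, for all $t$, all $\ell\in[L]$ and all $\Theta\ge\Theta_0:=10^3cL\beta B^2$,
\[
D_t^\ell\le\frac15D_t^{\ell-1}+CL\Big(\Theta\,\Omega_t^\ell+\frac{\alpha H^2}\Theta+\frac1T\Big).
\]
\end{lemma}

Let $\mathcal F_k$ be generated by the first $k-1$ episodes, together with the initial states and sampler noise of episode $k$. Let $Y_{k,h}$ be the sum of $\omega_{t,h}^{\ell_t}(z_{t,h})$ over the design runs of episode $k$, and let $\bar Y_{k,h}=\EE[Y_{k,h}|\mathcal F_k]$.

\begin{lemma}[Total leverage]\label{lem:lev}
With probability at least $1-\delta'$, $\sum_{k,h}\min\{1,\bar Y_{k,h}\}=O(dHL\iota)$.
\end{lemma}

\subsection{Regret Analysis}

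\begin{proof}[Proof of Theorems~\ref{thm:phe} and~\ref{thm:lmc}]
Let $\bar D_t=\sum_{\ell=1}^Lp_\ell D_t^\ell$. The layer $\ell_t$ is drawn after $s_{t,1}$ and the policies $\pi_t^\ell$ are determined. Apply Lemma~\ref{lem:mult} to the regrets of the runs, divided by $H$. With probability at least $1-\delta'$,
\[
\Reg(K)\le2\sum_t\sum_\ell p_\ell\,(V_1^*-V_1^{\pi_t^\ell})(s_{t,1})+H\log(1/\delta').
\]
We work on the intersection of this event, $\mathcal E$, and the event of Lemma~\ref{lem:lev}. It has probability at least $1-\delta$. By \eqref{eq:D}, it suffices to bound $\sum_t\bar D_t$.

\textbf{Summing over layers.} Since $p_1\le1/T$ and $p_\ell=2p_{\ell-1}$, we have $\sum_\ell p_\ell D_t^{\ell-1}\le B/T+2\bar D_t$. Average Lemma~\ref{lem:con} with weights $p_\ell$, and move $\frac25\bar D_t$ to the left. For an absolute constant $C'$,
\begin{equation}\label{eq:Dbar}
\bar D_t\le C'L\Big(\Theta\sum_\ell p_\ell\Omega_t^\ell+\frac{\alpha H^2}\Theta+\frac HT\Big).
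\end{equation}

\textbf{Summing over agents.} A run is a design run with probability $1/2$, so $\sum_{t:k(t)=k}\sum_\ell p_\ell\Omega_t^\ell=2\sum_h\bar Y_{k,h}$. If $\bar Y_{k,h}\le1$ for all $h$, we use \eqref{eq:Dbar} for the runs of episode $k$. Otherwise we use $\bar D_t\le B$. In both cases,
\[
\sum_{t:k(t)=k}\bar D_t\le(2C'L\Theta+MB)\sum_h\min\{1,\bar Y_{k,h}\}+C'LM\Big(\frac{\alpha H^2}\Theta+\frac HT\Big).
\]

\textbf{Summing over episodes.} Lemma~\ref{lem:lev} now gives
\[
\sum_t\bar D_t=O\Big(\Theta dHL^2\iota+\frac{L\alpha H^2T}\Theta+dH^2ML\iota\Big).
\]
With $\Theta=\Theta_0+\sqrt{\alpha HT/(dL\iota)}$, this is
\[
O\Big(L^{3/2}\sqrt{\alpha\iota dH^3T}+L^4\iota\beta dH^3+L\iota dH^2M\Big).
\]
Substituting $L=O(\iota)$, $\alpha=O(\kappa\iota)$ and $\beta=O(\kappa d\iota^5)$ yields \eqref{eq:main}.
\end{proof}

\section{Proof of Supporting Lemmas in Appendix~\ref{app:reg}}

Runs are ordered by episode and then by agent. In this appendix implied constants do not depend on $C_0$. We call a quantity \emph{polynomial} if it is at most $(C_0e^\iota)^{O(1)}$, so that its logarithm is $O(\iota\log C_0)$. The parameters in \eqref{eq:par} and their inverses are polynomial. A ball of polynomial radius in $\RR^d$ has, at any inverse-polynomial resolution, a net of log-cardinality $O(d\iota\log C_0)$.

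\subsection{Proof of Lemma~\ref{lem:cov}}

Fix $\ell$, $h$ and a vector $w$. For a run $i$ of layer $\ell$, let $\phi_i$ and $\sigma_i$ be its step-$h$ feature and scale, and put $A_i(w)=\min\{1,\beta(w^\top\phi_i)^2/\sigma_i^2\}$. For other runs put $A_i(w)=0$. The type of a run affects neither its trajectory nor its scales, so we may reveal it last. By convexity, $e^{a/4}+e^{-a/2}\le2$ for $a\in[0,1]$. Hence
\[
\exp\Big(\frac14\sum_{\text{design}}A_i(w)-\frac12\sum_{\text{estimation}}A_i(w)\Big),
\]
with the sums taken over a growing prefix of the runs, is a supermartingale.

The functions $A_i$ have polynomial Lipschitz constants on $\{\|w\|\le\lambda^{-1/2}\}$. Apply Ville's maximal inequality, with a union bound over $(\ell,h)$ and a fine net of this ball. With probability at least $1-\delta'$, for all $(\ell,h)$, all prefixes and all $w$ in the ball,
\[
\sum_{\text{design}}A_i(w)\le2\sum_{\text{estimation}}A_i(w)+O(d\iota\log C_0)\le2\sum_{\text{estimation}}A_i(w)+\frac\beta2 .
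\]
The datasets $U=U_{t,h}^\ell$ and $W=W_{t,h}^\ell$ come from a common prefix. Take $w$ with $\|w\|_{\Lambda(U)}=1$. For $i\in U$ we have $|w^\top\phi_i|\le x_U(z_i)\le x_{i,h}^\ell(z_i)\le\sigma_i/\sqrt\beta$, so $A_i(w)$ is not truncated. Therefore
\[
1=\lambda\|w\|^2+\frac1\beta\sum_{i\in U}A_i(w)\le\lambda\|w\|^2+\frac2\beta\sum_{i\in W}A_i(w)+\frac12\le2\|w\|_{\Lambda(W)}^2+\frac12,
\]
and $\|w\|_{\Lambda(W)}^2\ge1/4$. \qed

\subsection{Proof of Lemma~\ref{lem:unif}}

\textbf{The function class.} The algorithm samples at most $3L^2HTN$ vectors. By Proposition~\ref{prop:gauss} and \eqref{eq:what}, each satisfies $\EE\|\widetilde w\|^2\le\lambda^{-1}((2B\sqrt T+1)^2+2d)$. By Markov's inequality, there is a polynomial $R$ such that all of them have norm at most $R$, with probability at least $1-\delta'$.

By \eqref{eq:Q}, $V_{t,h+1}^\ell$ is a fixed function of at most $2LN$ sampled vectors. Order statistics, minima, maxima and truncations are $1$-Lipschitz in the supremum norm. So moving each vector by at most $\zeta$ moves $V_{t,h+1}^\ell$ uniformly by at most $(1+c_\ell)\zeta$. On the event above, the functions $g$ in (i) therefore lie in a deterministic class whose nets, at any inverse-polynomial resolution, have log-cardinality $O(dLN\iota\log C_0)$.

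\textbf{Reduction to a net.} Let $\gamma=\beta$ in (i) and $\gamma=\alpha$ in (ii). Since $\sigma_i\ge1$ and $|U|\le T$, the sum $Z$ and the left sides of \eqref{eq:bal} have polynomial Lipschitz constants in $(w,g)$. Hence there is a deterministic net of pairs $(w',g')$ with the following property. If $(U,w,g)$ is $\gamma$-deviant, then some $(U,w',g')$ satisfies \eqref{eq:bal} with both right sides doubled, and has $|Z|\ge1/16$. The net has log-cardinality $O(dLN\iota\log C_0)$ in (i) and $O(d\iota\log C_0)$ in (ii). In both cases this is $O(\gamma\log C_0/C_0)$.

\textbf{One point of the net.} Fix $(w',g')$, $j$, $h$, and the choice between $\bar U_h^j$ and $W_h^j$. To each run $i$ of the matching layer and type, assign the variable
\[
\mathbf 1\Big\{\frac{|w'^\top\phi_i|}{\sigma_i^2}\le\frac4{\gamma B}\Big\}\,\frac{w'^\top\phi_i}{\sigma_i^2}\,\big(g'(s_{i,h+1})-\PP_hg'(z_{i,h})\big),
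\]
where $\sigma_i$ is the scale used by that dataset. Assign $0$ to the other runs. The layer, type, feature and scale are determined before $s_{i,h+1}$ is drawn. So these variables are martingale differences, bounded by $8/\gamma$. Every version of the dataset corresponds to a prefix of the runs. By Lemma~\ref{lem:freedman} with $a=1/16$ and $b=2/\gamma$, the probability that some version satisfies the doubled conditions and has $|Z|\ge1/16$ is at most $2e^{-\gamma/1280}$. For large $C_0$, the union over the net and the $2LH$ datasets has probability at most $\delta'$. \qed

\subsection{Proof of Lemma~\ref{lem:exc}}

Note that $N\epsilon^2\ge\alpha/9$. Suppose first that $\kappa=d$. For large $C_0$, the second claim of Proposition~\ref{prop:fit} shows that all calls are accurate everywhere, with probability at least $1-\delta'$. Together with Lemma~\ref{lem:unif}(ii), this makes every $\cX_{t,h}$ empty.

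Now suppose that $\kappa<d$. Then the initial states are deterministic and $|\cA|=2^\kappa$.

\textbf{Step 1: a fixed state is rarely exceptional.} Generate the process from independent ingredients. For each run these are a layer, a type, a separate array of noise for each call to $\Fit$, and a seed that drives the transitions. Fix $t$, $h$, $j$, $f$ and $z$. Condition on all layers, types and sampler noise. Then condition on the seeds of the runs of layers below $j$, and of the design runs of layer $j$.

For $j'\le j$, the functions $Q^{j'}$, $S^{j'}$, $\sigma^{j'}$, $\bar\sigma^{j'}$ and $\omega^{j'}$ use only the datasets $U$ and $\bar U$ of layers at most $j$, and the datasets $W$ of layers below $j$. The counters of layer $j'$ use only its design runs. By induction on the episode, the conditioning therefore determines the following:
\begin{itemize}
\item all the functions and datasets just listed, in every run;
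\item the trajectories of the runs whose seeds we fixed;
\item the synchronization times of all layers $j'\le j$.
\end{itemize}
In particular, it determines which runs belong to $W=W_{t,h}^j$, along with their initial states, policies and scale functions. The seeds of these runs have not been revealed, so they are independent trajectories of fixed Markov policies.

Condition further on their pairs $z_{i,h}$. Now $\sigma_i$, $\Lambda(W)$ and $w_W(z)$ are fixed, and so is whether $(W,w_W(z),f(V_{h+1}^*))$ is $\alpha$-balanced. The states $s_{i,h+1}$ remain independent, with laws $\PP_h(\cdot|z_{i,h})$. If the triple is balanced, then $Z$ is a sum of independent centered terms bounded by $4/\alpha$, with total variance at most $1/\alpha$. By Lemma~\ref{lem:freedman}, the triple is $\alpha$-deviant with probability at most $2e^{-\alpha/192}$.

Combine this with the first claim of Proposition~\ref{prop:fit}, and take a union bound over actions. For every fixed state $s$,
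\[
\Pr(s\in\cX_{t,h})\le q:=10L^2\,2^\kappa e^{-\alpha/1800}.
\]

\textbf{Step 2: from a fixed state to all transitions.} Let $\nu_h$ be the deterministic measure of Lemma~\ref{lem:dom}, and let $\xi=\delta'\rho/(2BHT)$. Since $\alpha=C_0\kappa\iota$, for large $C_0$ we have $2dHTq/\xi\le\delta'$. Fubini's theorem gives $\EE\,\nu_h(\cX_{t,h+1})\le2dq$. By Markov's inequality, with probability at least $1-\delta'$,
\[
\sup_z\PP_h(\cX_{t,h+1}|z)\le\nu_h(\cX_{t,h+1})\le\xi\le\rho/(2B)\qquad\text{for all }t,h.
\]

\textbf{Step 3: visited states.} By Step 1, the probability that some initial state $s_{t,1}$ lies in $\cX_{t,1}$ is at most $Tq\le\delta'$. The set $\cX_{t,h+1}$ is determined before run $t$ takes its first action. So the event that $\nu_h(\cX_{t,h+1})\le\xi$ and $s_{t,h+1}\in\cX_{t,h+1}$ has probability at most $\xi$. The union of these events over $t$ and $h$ has probability at most $HT\xi\le\delta'$. \qed

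\subsection{Proof of Lemma~\ref{lem:opt}}

We use induction on $k(t)$ and, within a run, backward induction on $h$. Fix $t$, $h$, $\ell$, and $z=(s,a)$ with $s\notin\cX_{t,h}$.

We first record what the hypothesis gives at step $h+1$. Let $i$ and $j$ be as in (c). Write (c) as $\tau Q_t^\ell\le Q_i^j+(\tau-1)Q^*$ and maximize over actions. Together with (b), this gives
\begin{equation}\label{eq:next}
0\le\tau(V_{t,h+1}^\ell-V_{h+1}^*)\le V_{i,h+1}^j-V_{h+1}^*\qquad\text{outside }\cX_{t,h+1}\cup\cX_{i,h+1}.
\end{equation}
For $h=H$ this is trivial. By Lemma~\ref{lem:exc}, the excluded set has probability at most $\rho/B$ under every $\PP_h(\cdot|z')$.

\textbf{Proof of (a).} Write $V=V_{t,h+1}^\ell$ and $V^*=V_{h+1}^*$. Let $U$ be one of the datasets used by $\mathsf T_h^\ell$, let $w=w_U(z)$, and let $f\in\{f_1,f_2\}$. We claim that
\begin{equation}\label{eq:Z}
|Z(U,w,f(V))|\le1/4.
\end{equation}
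Since $\|w\|_{\Lambda(U)}=1$, we have $\sum_{i\in U}(w^\top\phi_i)^2/\sigma_i^2\le1$ and $|w^\top\phi_i|\le x_U(z_i)$. So $(U,w,g)$ is $\gamma$-balanced whenever
\begin{equation}\label{eq:suff}
\sigma_i^2\ge\gamma Bx_U(z_i)/2\qquad\text{and}\qquad\sigma_i^2\ge\gamma\VV_hg(z_i)\qquad\text{for all }i\in U.
\end{equation}

Suppose that $U=\bar U_{t,h}^\ell$. Widths decrease over time, so the scales satisfy $\sigma_i^2\ge\beta\max\{B,x_U(z_i)\}^2$. Thus \eqref{eq:suff} holds for $g=f(V)$ and $\gamma=\beta$, and Lemma~\ref{lem:unif}(i) gives \eqref{eq:Z}.

Suppose that $U=W_{t,h}^j$ with $j<\ell$. By Lemma~\ref{lem:cov}, $x_U(z_i)\le2x_{t,h}^j(z_i)\le2x_{i,h}^j(z_i)$. By \eqref{eq:sigma}, the first condition of \eqref{eq:suff} holds for $\gamma=\beta$, and hence also for $\gamma=\alpha$. Each run $i\in U$ belongs to an earlier episode and has $s_{i,h}\notin\cX_{i,h}$, so (b) and (d) apply to it at $z_i$. In particular $v_{i,h}^j(z_i)$ and $G_{i,h}^j(z_i)$ are nonnegative. A $1$-Lipschitz map does not increase variance, so
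\[
\VV_hf(V^*)(z_i)\le\VV_hV^*(z_i)\le v_{i,h}^j(z_i)\le\sigma_i^2/\alpha.
\]
Next, the function $|V-V^*|-(V_{i,h+1}^j-V^*)$ is at most $2B$ everywhere, and is nonpositive where \eqref{eq:next} holds. Using $\Delta_{i,h}^j(z_i)\ge2\rho$, we obtain at $z_i$
\[
\PP_h|V-V^*|\le\PP_h(V_{i,h+1}^j-V^*)+2\rho\le Q_{i,h}^j-Q_h^*\le G_{i,h}^j.
\]
Therefore
\[
\VV_h\big(f(V)-f(V^*)\big)(z_i)\le B\,\PP_h|V-V^*|(z_i)\le BG_{i,h}^j(z_i)\le\sigma_i^2/\beta.
\]
So $(U,w,f(V^*))$ is $\alpha$-balanced and $(U,w,f(V)-f(V^*))$ is $\beta$-balanced. The first is not deviant because $s\notin\cX_{t,h}$, and the second is not deviant by Lemma~\ref{lem:unif}(i). Adding the two sums gives \eqref{eq:Z}.

The two regression targets are $r+f_1(V(s'))$ and $f_2(V(s'))$. By Definition~\ref{def:lin}, each has conditional mean $\phi^\top w^*$ for some $w^*$ with $\|w^*\|\le2B\sqrt d$. The normal equations give
\[
|\phi(z)^\top(\widehat w-w^*)|=x_U(z)\,\big|Z(U,w,f(V))-\lambda w^\top w^*\big|\le x_U(z)\Big(\frac14+2B\sqrt{\lambda d}\Big)=\frac{x_U(z)}2.
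\]
The fit is accurate at $z$ and $\epsilon\le1/3$, so $0\le\Fit(U,y)(z)-\phi(z)^\top w^*\le2x_U(z)$. Taking the minimum over $U$ and using Lemma~\ref{lem:cov},
\[
0\le\mathsf T_h^\ell[y](z)-\phi(z)^\top w^*\le\min\{2\bar x^\ell,4u^{\ell-1}\}.
\]
Accuracy also gives $(1-\epsilon)u^\ell\le b^\ell\le(1+\epsilon)u^\ell$. Part (a) now follows from \eqref{eq:Q}, since $\Delta^\ell\le B$ and $0\le\PP_hf_2(V)\le B$.

\textbf{Proof of (b).} If $Q^\ell=B_h^\ell$, which includes the case $\ell=0$, then $\Delta^\ell\ge B_h^\ell-1-B_{h+1}^\ell\ge1$. Otherwise (a) gives $\Delta^\ell\ge cu^\ell/2$. Both bounds are at least $2\rho$. By \eqref{eq:next} with $i=t$, or trivially if $\ell=0$, we have $\PP_h(V-V^*)\ge-\rho$. Hence $Q^\ell-Q_h^*=\Delta^\ell+\PP_h(V-V^*)\ge0$.

\textbf{Proof of (c).} If $Q_{i,h}^j=B_h^j$, then $\tau(Q_{t,h}^\ell-Q_h^*)\le\tau B_h^\ell-Q_h^*\le B_h^j-Q_h^*$, as required. Otherwise $j\ge1$, and (a) gives $\Delta_{i,h}^j\ge(1-\epsilon)c_ju$ with $u=u_{i,h}^j(z)$. By monotonicity, $\rho\le u_{t,h}^\ell\le u_{t,h}^{\ell-1}\le u$. Using (a), $\tau\le2$, $(\tau-1)c_\ell\ge9$ and $1+\epsilon=\tau(1-\epsilon)$,
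\[
\tau\Delta_{t,h}^\ell+\rho\le\big(9+\tau(1+\epsilon)c_\ell\big)u\le\tau^2(1+\epsilon)c_\ell u=(1-\epsilon)\tau^3c_\ell u\le\Delta_{i,h}^j.
\]
The function $\tau(V-V^*)-(V_{i,h+1}^j-V^*)$ is at most $\tau V\le B$ everywhere. So \eqref{eq:next} gives
\[
\tau\PP_h(V-V^*)\le\PP_h(V_{i,h+1}^j-V^*)+\rho.
\]
Adding the last two displays proves (c).

\textbf{Proof of (d).} Part (c) with $i=t$ and $j=\ell-1$ reads $(\tau-1)(Q^\ell-Q_h^*)\le Q^{\ell-1}-Q^\ell$. With (b), this is the first claim. By \eqref{eq:next} and (a),
\[
\PP_h(V^*)^2\le\PP_hV^2+H^2\rho/B\le2BS^\ell+H/2.
\]
Also $(Q^\ell-r_h)^2-(Q_h^*-r_h)^2\le2B(Q^\ell-Q_h^*)\le2BG^\ell$. Therefore
\[
\VV_hV^*=\PP_h(V^*)^2-(Q_h^*-r_h)^2\le v^\ell-H/2.
\]
This completes the induction. \qed

\subsection{Proof of Lemma~\ref{lem:con}}

Fix $t$ and $\ell$. We drop the subscript $t$, and the superscript when it is $\ell$, and write $\EE=\EE_t^\ell$ and $\pi=\pi_t^\ell$. Let $\chi_h=\mathbf 1\{s_h\notin\cX_{t,h}\}$. For functions $g=(g_h)_h$ put $\langle g\rangle=\sum_h\EE[\chi_hg_h(z_h)]$. Inside $\langle\cdot\rangle$ we may use Lemma~\ref{lem:opt}. By Lemma~\ref{lem:exc}, $\EE[1-\chi_h]\le\rho/(2B)$. So inserting the factors $\chi_h$ into at most $H$ terms, each bounded by $B$ in absolute value, changes their expected sum by at most $H\rho/2\le1/T$. Let
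\[
F=D^{\ell-1}+D^\ell+1/T.
\]

\textbf{Step 1: value differences.} For $j\in\{\ell-1,\ell\}$ and $h\in[H+1]$, telescoping gives
\[
(V_1^j-V_1^\pi)(s_1)=\EE(V_h^j-V_h^\pi)(s_h)+\sum_{h'<h}\EE\big[V_{h'}^j(s_{h'})-Q_{h'}^j(z_{h'})+\Delta_{h'}^j(z_{h'})\big].
\]
For $j=\ell$ the differences $V^j-Q^j$ vanish, so $D^\ell\le\langle\Delta^\ell\rangle+1/T$. Lemma~\ref{lem:opt}(a), together with $\Delta^\ell\le B$ and $u^\ell\le\rho+x$, gives $\Delta^\ell\le\psi+42c(\rho+\min\{B,x\})$. Hence
\begin{equation}\label{eq:s1}
D^\ell\le\langle\psi\rangle+42c\,\langle\min\{B,x\}\rangle+22c/T.
\end{equation}
For $j=\ell-1$ the left side equals $(V_1^{\ell-1}-V_1^*)(s_1)+(V_1^*-V_1^\pi)(s_1)$, which is at most $D^{\ell-1}+D^\ell$. Moreover $V^j-Q^j\ge0$ everywhere, and $\Delta^j\ge0$ outside the exceptional sets. It follows that
\[
\langle\Delta^{\ell-1}\rangle\le F\qquad\text{and}\qquad\EE\big[\chi_h(V_h^{\ell-1}-V_h^\pi)(s_h)\big]\le F\quad\text{for all }h.
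\]
When $\chi_h=1$ we have $Q_h^\ell(z_h)=V_h^\ell(s_h)\ge V_h^\pi(s_h)$, so $G_h(z_h)\le L(V_h^{\ell-1}-V_h^\pi)(s_h)$. Thus
\begin{equation}\label{eq:s2}
\langle G\rangle\le LHF.
\end{equation}

\textbf{Step 2: the regression error.} Let $a=\min\{B,\bar x,u^{\ell-1}\}$, so that $\psi\le4a$. If $a\le1/c$, then $a\le2\Delta^{\ell-1}/c$ by Lemma~\ref{lem:opt}(b). Otherwise
\[
a\le c\min\{B,\bar x\}^2=c\beta B^2\bar x^2/\bar\sigma^2\le c\beta B^2\omega.
\]
Since $c\ge128$,
\begin{equation}\label{eq:s3}
\langle\psi\rangle\le F/16+4c\beta B^2\Omega.
\end{equation}

\textbf{Step 3: the total variance.} By Lemma~\ref{lem:opt}(a),
\[
v_h\le H+\big[\PP_hV_{h+1}^2-(Q_h-r_h)^2\big]+2B\psi_h+2BG_h.
\]
Along the trajectory $Q_h(z_h)=V_h(s_h)$. So the expected sum of the brackets is at most
\[
\sum_h\EE\big[V_{h+1}(s_{h+1})^2-V_h(s_h)^2+2B\big]\le2BH.
\]
The brackets are bounded by $B^2$ in absolute value, so inserting $\chi_h$ costs at most $B/T$. With \eqref{eq:s2}, this gives
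\begin{equation}\label{eq:s4}
\langle v\rangle\le4BH+2B\langle\psi\rangle+2BLHF.
\end{equation}

\textbf{Step 4: the width.} Outside the exceptional set, Lemma~\ref{lem:opt}(d) gives $\alpha v+\beta BG\ge1$. So $\sigma^2$ equals one of the last two terms in its definition \eqref{eq:sigma}. If $\sigma^2=\beta x\max\{B,x\}$, then $\min\{B,x\}=\beta Bx^2/\sigma^2\le\Theta\omega$. If $\sigma^2=\alpha v+\beta BG$, we use $x\le\Theta x^2/\sigma^2+\sigma^2/\Theta$. In both cases
\[
\min\{B,x\}\le\Theta\omega+(\alpha v+\beta BG)/\Theta.
\]
By \eqref{eq:s2}, \eqref{eq:s4} and $\alpha\le\beta$,
\[
\langle\min\{B,x\}\rangle\le\Theta\Omega+\frac{4\alpha BH+2\beta B\langle\psi\rangle+3\beta BLHF}\Theta.
\]

\textbf{Combining the steps.} Since $\Theta\ge\Theta_0$ and $B=6H$, we have $84c\beta B/\Theta\le1$ and $126c\beta BLH/\Theta\le1/24$. Substitute the last display into \eqref{eq:s1}, and then use \eqref{eq:s3}:
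\begin{align*}
D^\ell&\le2\langle\psi\rangle+\frac F{24}+42c\Theta\Omega+\frac{168c\alpha BH}\Theta+\frac{22c}T\\
&\le\frac F6+43c\Theta\Omega+\frac{168c\alpha BH}\Theta+\frac{22c}T.
\end{align*}
Subtracting $D^\ell/6$ and multiplying by $6/5$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:lev}}

Fix $h$. By Lemma~\ref{lem:cpx}, at most $LJ_0$ episodes end with the synchronization of some pair $(\ell,h)$. At the end of an episode in which $(\ell,h)$ is not synchronized, its reports total less than $1$ and each of its $M$ local counters is below $1/M$. So in each epoch of $(\ell,h)$, as defined in Appendix~\ref{app:cpx}, such episodes contribute leverage less than $2$. Hence
\[
\sum_k\min\{1,Y_{k,h}\}\le LJ_0+2L(J_0+1)=O(dL\iota).
\]
Given $\mathcal F_k$, the variable $Y_{k,h}$ is a sum of $M$ independent terms in $[0,1]$. Since $e^{-a}\le1-a/2$ on $[0,1]$,
\[
\EE\big[\min\{1,Y_{k,h}\}\,\big|\,\mathcal F_k\big]\ge1-\EE[e^{-Y_{k,h}}|\mathcal F_k]\ge1-e^{-\bar Y_{k,h}/2}\ge\tfrac13\min\{1,\bar Y_{k,h}\}.
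\]
Apply the second inequality of Lemma~\ref{lem:mult} with failure probability $\delta'/H$, and sum over $h$. \qed

\section{Proof of the Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lb}]
In each construction, unused feature coordinates are zero and surplus actions duplicate existing ones. We use $q$ consecutive blocks of $n=\lfloor K/q\rfloor$ episodes. Any remaining episodes start from an arbitrary fixed state and add nonnegative regret.

\textbf{Part (i).} Let $d_0=\min\{d,\lfloor\log_2|\cA|\rfloor+2\}$ and $q=\lfloor d/d_0\rfloor$. Take the disjoint union of $q$ members of the family in Lemma~\ref{lem:zgs}, with their features in orthogonal blocks of coordinates. This is a linear MDP of dimension $d$. During block $b$, all agents start in copy $b$.

We choose the copies in order. Once the earlier copies are fixed, a single agent playing $Mn$ episodes in copy $b$ can simulate the whole group during block $b$. The later copies have no influence on this block. So some choice of copy $b$ forces expected regret $\Omega(d_0\sqrt{H^3Mn})$ in block $b$. The total is $\Omega(d_0\sqrt{qH^3MK})=\Omega(\sqrt{\kappa dH^3MK})$.

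\textbf{Instances for (ii) and (iii).} Let $q=\lfloor(d-2)/2\rfloor\ge d/5$. There are $q$ starting states with actions $\pm1$, and two absorbing states with rewards $1$ and $0$. In starting state $b$, action $a$ has reward $0$. It leads to the rewarding state with probability $\frac12+a\vartheta_b\zeta$, and otherwise to the other absorbing state. The signs $\vartheta_b$ are independent and uniform. One-hot features make this a linear MDP of dimension $2q+2\le d$. During block $b$, all agents start in state $b$. Playing $a\ne\vartheta_b$ costs $2\zeta(H-1)$. It suffices to bound the regret on average over the signs.

\textbf{Part (ii).} Take $\zeta=1/2$. In the first episode of each block, every agent errs with probability $1/2$. So the expected regret is at least $qM(H-1)/2$.

\textbf{Part (iii).} Take $\zeta=1/(6\sqrt n)$. Let $P_{m,b}$ be the probability that agent $m$ receives a message during block $b$. Then $\sum_{m,b}P_{m,b}\le\EE\CPX\le qM/8$.

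Consider an isolated copy of agent $m$. It enters block $b$ in the same internal state and uses the same randomness, but receives no messages during the block. It acts exactly as agent $m$ does unless the latter receives a message. Its only information about $\vartheta_b$ comes from at most $n$ of its own transitions. Between the cases $\vartheta_b=\pm1$, each transition contributes Kullback--Leibler divergence $2\zeta\log\frac{1+2\zeta}{1-2\zeta}\le16\zeta^2$. By Pinsker's inequality, the two laws of its observations are within total variation distance $\sqrt{8n\zeta^2}<1/2$. So the isolated copy errs with probability at least $1/4$ in every episode of the block, and agent $m$ errs with probability at least $1/4-P_{m,b}$. The expected regret is therefore at least
\[
2\zeta(H-1)\,n\,\Big(\frac{qM}4-\frac{qM}8\Big)=\frac{(H-1)qM\sqrt n}{24}=\Omega(HM\sqrt{dK}).\qedhere
\]
\end{proof}

\section{Auxiliary Lemmas}

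\begin{lemma}[Dominating measure; cf.\ \cite{ak,xie}]\label{lem:dom}
In a linear MDP, for each $h$ there is a measure $\nu_h$ on $\cS$ with $\nu_h(\cS)\le2d$ such that $\PP_h(E|z)\le\nu_h(E)$ for all $z$ and all measurable $E$.
\end{lemma}

\begin{proof}
Let $d'\le d$ be the dimension of the span of the features. Choose $z_1,\dots,z_{d'}$ so that $|\det(\phi(z_1),\dots,\phi(z_{d'}))|$, computed in this span, is at least half its supremum. By Cramer's rule, every $\phi(z)$ equals $\sum_ia_i\phi(z_i)$ with $|a_i|\le2$. Then $\PP_h(E|z)=\sum_ia_i\PP_h(E|z_i)$, so we may take $\nu_h=2\sum_i\PP_h(\cdot|z_i)$.
\end{proof}

\begin{lemma}[Freedman \cite{freedman}]\label{lem:freedman}
Let $(X_i)$ be martingale differences with $|X_i|\le R$, and let $v_i$ be their conditional variances. For $a,b>0$,
\[
\Pr\Big(\exists n:\ \Big|\sum_{i\le n}X_i\Big|\ge a\ \text{ and }\ \sum_{i\le n}v_i\le b\Big)\le2\exp\Big(-\frac{a^2}{2(Ra+b)}\Big).
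\]
\end{lemma}

\begin{lemma}\label{lem:mult}
Let $X_1,\dots,X_n\in[0,1]$ be adapted to a filtration, with conditional means $m_i$ given the past. Each of the inequalities
\[
\sum_iX_i\le2\sum_im_i+\log(1/\delta),\qquad\sum_im_i\le2\sum_iX_i+2\log(1/\delta)
\]
holds with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^a\le1+2a$ and $e^{-a}\le1-a/2$. So $\exp\sum_i(X_i-2m_i)$ and $\exp\sum_i(m_i/2-X_i)$ have expectation at most $1$. Apply Markov's inequality.
\end{proof}

\begin{lemma}[Vapnik--Chervonenkis; {\cite[Chapters 12--13]{dgl}}]\label{lem:vc}
Let $P_N$ be the empirical measure of $N$ independent samples from a distribution $P$ on $\RR^d$. For $a>0$, with the supremum taken over closed halfspaces $E$,
\[
\Pr\Big(\sup_E|P_N(E)-P(E)|>a\Big)\le8(N+1)^{d+1}e^{-Na^2/32}.
\]
\end{lemma}

\begin{lemma}[Lower bound of \cite{zgs}, in its linear MDP form]\label{lem:zgs}
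Let $d_0\ge5$ and $H\ge3$, and let $n$ be large enough in terms of $d_0$ and $H$. There is a family of linear MDPs of dimension $d_0$ with $2^{d_0-2}$ actions, sharing their state space, feature map and initial state, such that every single-agent algorithm has expected regret $\Omega(d_0\sqrt{H^3n})$ over $n$ episodes on some member of the family.
\end{lemma}

\end{document}
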